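# The Price of Truncation: On Near-Minimax Text Generation across Divergences and Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Most text generators delete some tokens and rescale the probabilities of the others. The Decoding Game of Chen, Hagrass and Klusowski explains this design as a first-order approximation to a minimax strategy, for one step of generation and for model error measured in total variation. We determine how much an arbitrary decoder can gain over truncation. For every error model that is closed under averaging of log-errors, Top-$k$ sampling with a suitable $k$ is within a factor $e/(e-1)$ of minimax. Over $T$ steps, the worst-case factor for truncation is exactly $C_T$, where $C_0=1$ and $C_t=C_{t-1}/(1-e^{-C_{t-1}})$, so that $C_T=\log T+\log\log T+o(1)$. When the benchmark faces a constant multiple of the error budget, the factor is $\Theta(\sqrt{\log T})$ for KL and the other smooth divergences, and $1$ for total variation. Finally, for every divergence satisfying the data processing inequality, Top-$k$ with a random cutoff has one-step cross-entropy within a factor $4$ of minimax. Temperature scaling admits no constant factor, even when optimally tuned.

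## 1 Introduction

A language model is rarely sampled as it stands. Top-$k$ sampling [4], Nucleus sampling [8] and most of their successors take the predicted next-token distribution $\hat p$, choose a set $S$ of tokens, and sample from
$$\hat p^S_i=\frac{\hat p_i\,\mathbb 1_{(i\in S)}}{\hat p(S)}.$$
We call a decoder of this form a *truncation strategy*. The form is rigid, since the surviving tokens keep their original odds. It has nevertheless been hard to improve on, and quite different samplers perform similarly once they are tuned [14].

Chen, Hagrass and Klusowski [2] explain truncation through a game. A Strategist chooses a decoder. Nature then chooses the true distribution near the model, and the Strategist is paid the true log-likelihood of the generated text. They solve the one-step game for a total variation (TV) ball, and find that the solution becomes a truncation strategy after a first-order expansion.

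This leaves the near-optimality of truncation unsettled in three ways. The expansion comes with no bound on the value lost, and we will see that the loss can be an arbitrarily large factor. The argument uses the geometry of TV, and other divergences such as KL are posed in [2] as a future direction. For $T$ steps, their Proposition 3.3 compares strategies only on their respective worst models, so it gives no comparison on a given model.

### 1.1 Motivation and our framework

**Exact optimality is fragile.** The minimax strategy changes with the divergence, and nobody knows which divergence describes the errors of a real model. An explanation of truncation should survive a change in this choice.

**The price of truncation.** We therefore compare values. On each model, we divide the worst-case regret of the best truncation strategy by that of the best unrestricted strategy. A bound on this ratio limits the gain from every possible reweighting of tokens, including those computed with unlimited lookahead. A constant loss per step could in principle compound exponentially. We show that it compounds only logarithmically.

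### 1.2 Contribution

- **The exact price at every horizon.** For neighborhoods closed under averaging of log-errors, the worst-case price is exactly $C_T$. At one step it is $e/(e-1)$, and Top-$k$ achieves it (Section 4.1).
- **KL and TV.** With a constant factor of slack in the budget, the price is $\Theta(\sqrt{\log T})$ for KL, $\chi^2$, Hellinger and Jensen–Shannon balls. It is $1$ for TV balls (Section 4.2).
- **All data-processing divergences.** At one step and with no slack, a random cutoff loses a factor of at most $4$ in cross-entropy. A deterministic cutoff loses $O(1+\log(1/\max_i\hat p_i))$, and this order is attained for both TV and KL (Section 4.3).

## 2 Related works

### 2.1 Existing theoretical interpretations

The closest work is [2], whose game we use. Hewitt et al. [7] and Finlayson et al. [5] view truncation as recovering the true support. Noarov et al. [15] derive Top-$k$ and its generalizations from Bregman projections with an $\ell_0$ penalty. Ji et al. [11] obtain several samplers from regularized problems on the simplex. These works match a sampler to a particular objective or error model, whereas we evaluate one family of samplers against whole classes of adversaries. Khanbayov and Kurban [13] observe that most deployed rules act as Top-$k$ with a context-dependent $k$, and bound the distance between two such rules. Our benchmark includes decoders that do not truncate.

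### 2.2 Text generation as decision making

Gareev et al. [6] and Kempton and Burrell [12] study the distortion caused by normalizing at every step. Papagiannis et al. [16] derive a value-tilted temperature rule from an entropy-constrained objective. Our multi-step recursion is standard robust dynamic programming [10], with reward uncertainty acting as a regularizer [9]. We know of no earlier approximation ratio for truncation in the Decoding Game.

### 2.3 Robust optimization and rounding

Taylor [19] showed that conditioning a base distribution on its top quantile is optimal against unknown nonnegative costs of bounded mean. The same idea underlies our TV result. Assumption 4.1 is a form of dilatation monotonicity from the theory of risk measures [3], and threshold sets play a related role in minimum-norm optimization [1]. We borrow two rounding devices: the random filtering threshold of Shmoys, Tardos and Aardal [18], and the slot construction of Shmoys and Tardos [17].

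## 3 Formulation

### 3.1 Notations

The vocabulary is $\mathcal V=\{1,\dots,d\}$ with $d\ge2$. A model $\widehat{\mathbb P}$ assigns a strictly positive probability vector $\hat p=\hat p(x)$ to each context $x$ of length less than $T$. We write $q(S)=\sum_{i\in S}q_i$ and $\chi^2(q)=\sum_iq_i^2/\hat p_i-1$, and we set $0\cdot\infty=0$. When $T=1$, tokens are sorted so that $\hat p_1\ge\dots\ge\hat p_d$, and Top-$k$ means $\hat p^{\{1,\dots,k\}}$.

### 3.2 Decoding Game and the price of truncation

At each context, Nature chooses a vector $p$ from a set $N(\hat p)$ that contains $\hat p$. The elements of $N(\hat p)$ are nonnegative and have total mass at most one. Any missing mass belongs to an outcome outside the vocabulary. The balls of Section 4.2 contain only probability vectors, as in [2].

Define the *log-error* and the *penalty*
$$u_i=\log\frac{\hat p_i}{p_i},\qquad \rho(q)=\sup_{p\in N(\hat p)}q^\top u\ \ge 0 .$$
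By Jensen's inequality, $\hat p^\top u\ge0$. The worst-case cross-entropy and the regret of a strategy $\mathbb Q$ are
$$L(\mathbb Q)=\sup_{\mathbb P}\ \mathbb E_{\mathbb Q}\log\frac1{\mathbb P(X_1,\dots,X_T)},\qquad R(\mathbb Q)=L(\mathbb Q)-L_0 .$$
Here $L_0=\min_{x\in\mathcal V^T}\log(1/\widehat{\mathbb P}(x))$ is the optimal loss without an adversary.

Let $L^*,R^*$ be the infima over all strategies. Let $L^{\rm tr},R^{\rm tr}$ be the minima over truncation strategies, in which $S$ may depend on the context. A subscript gives the radius when $N$ is a ball. For $C\ge1$, the bound $R^{\rm tr}\le CR^*$ implies $L^{\rm tr}\le CL^*$. Upper bounds are thus stronger when stated for $R$, and lower bounds when stated for $L$.

### 3.3 Reduction from multiple steps

Let $L_0(x)$ be the smallest negative log-probability of a completion of $x$ under the model, and put
$$\ell_i(x)=\log\frac1{\hat p_i(x)}+L_0(xi)-L_0(x)\ \ge0 .$$
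Nature's choices at different contexts are unconstrained by one another. Hence $R(\mathbb Q)$ is the expected sum of $q^\top\ell+\rho(q)$ along the generated text.

We allow the benchmark to face a second neighborhood, with penalty $\rho'$. Set $V=W=0$ on complete texts, and
$$
\begin{aligned}
V(x)&=\inf_q\Big\{\sum_iq_i\big(\ell_i(x)+V(xi)\big)+\rho'(q)\Big\},\\
W(x)&=\min_{S\neq\emptyset}\Big\{\sum_i\hat p^S_i\big(\ell_i(x)+W(xi)\big)+\rho(\hat p^S)\Big\}.
\end{aligned}\tag{1}
$$
At the root, $V$ is the minimax regret for $\rho'$, and $W=R^{\rm tr}$. The same recursions compute $L^*$ and $L^{\rm tr}$ if $\ell_i$ is replaced by $\log(1/\hat p_i)$.

## 4 Theoretical analysis

Define
$$C_0=1,\qquad C_t=\frac{C_{t-1}}{1-e^{-C_{t-1}}}.$$
Thus $C_1=e/(e-1)\approx1.58$, $C_2\approx1.99$ and $C_3\approx2.31$. All proofs are in Appendix A.

### 4.1 Pooled errors: the exact price

To *pool* $u$ on a set $S$ is to replace its entries on $S$ by their mean $(\hat p^S)^\top u$. Our first assumption says that spreading an error evenly does not make it more expensive for Nature.

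**Assumption 4.1.** The log-error vectors of $N(\hat p)$ are finite, and the set of these vectors is closed under pooling on any $S$.

By Jensen's inequality, this holds for every constraint $\sum_i\hat p_i\,g(u_i)\le\epsilon$ with $g$ convex, $g(0)=0$ and $g(u)\to\infty$ as $u\to\infty$. Examples are the reverse divergence $\mathrm{KL}(\hat p\|p)$, the Rényi divergences $D_\alpha(\hat p\|p)$ with $\alpha>1$, and the $L^r(\hat p)$ norms of $u$ or $u_+$ with $r\ge1$. The assumption is preserved by unions and intersections.

**Theorem 4.2.**

(i) *Under Assumption 4.1, every model satisfies*
$$R^{\rm tr}\le C_T\,R^*,\qquad\text{and}\qquad C_T=\log T+\log\log T+o(1).$$
*For $T=1$, the bound is met by Top-$k$ for some $k$.*

(ii) *There is a divergence that satisfies the data processing inequality, whose balls satisfy Assumption 4.1, and for which the constant is optimal. For every $\epsilon>0$, $T\ge1$ and $C<C_T$, some model has $L^{\rm tr}_\epsilon>C\,L^*_\epsilon$.*

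**Why the loss does not compound.** Any $q$ can be written as an average of nested truncations $\pi_s$, $0<s\le1$. We show that $\rho(\pi_s)\le\rho(q)/s$. Discarding the layers with $s<\delta$ multiplies future losses by at most $1/(1-\delta)$, and the present penalty by about $\log(1/\delta)$. Only the first factor accumulates over time.

**Computing the cutoff.** At one step, the best $k$ minimizes
$$\frac1{m_k}\sum_{i\le k}\hat p_i\log\frac1{\hat p_i}+\rho(\hat p^{\{1,\dots,k\}}),\qquad m_k=\sum_{i\le k}\hat p_i.$$
Pooling reduces the last term to a problem on two outcomes. For reverse KL it equals $\log(m_k/y)$, where $y$ is the smallest number with $\mathrm{KL}(\mathrm{Ber}(m_k)\|\mathrm{Ber}(y))\le\epsilon$. One pass over the sorted vocabulary therefore comes within $e/(e-1)$ of the one-step optimum.

**Lookahead.** For $T>1$, our strategy keeps the tokens with the smallest scores $\ell_i(x)+V(xi)$. We do not claim that these scores are efficiently computable. Lookahead is unavoidable, because for $N(\hat p)=\{\hat p\}$ any multiplicative regret bound requires an exact MAP sequence.

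The other standard heuristic has no such guarantee.

**Proposition 4.3.** *Let $T=1$ and let $N$ be the reverse KL ball of any radius $\epsilon>0$. For every $C$, there is a model on which greedy search and all samplers $q\propto\hat p^{1/\tau}$, $\tau>0$, have $L(q)>C\,L^*$.*

### 4.2 KL and total variation

In a TV ball or a $\mathrm{KL}(p\|\hat p)$ ball, Nature can erase rare tokens, so Assumption 4.1 fails. Theorem 4.8(iii) will show that no constant price is then possible at equal budgets. A constant factor in the budget removes the obstruction. Consider the balls
$$N_\epsilon(\hat p)=\Big\{p\in\Delta(\mathcal V):\sum_i\hat p_i\,\varphi(p_i/\hat p_i)\le\epsilon\Big\},$$
where $\Delta(\mathcal V)$ is the probability simplex.

**Assumption 4.4.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and convex, with $\varphi(1)=0$. It is twice differentiable at $1$, with $\varphi''(1)>0$.

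This covers $\mathrm{KL}(p\|\hat p)$, which is the excess training loss, with $\varphi(y)=y\log y-y+1$. It also covers the $\chi^2$, squared Hellinger and Jensen–Shannon divergences.

**Theorem 4.5.** *Suppose Assumption 4.4 holds.*

(i) *There are $\kappa$ and $c$, depending only on $\varphi$, such that for all $\epsilon>0$ and all models,*
$$R^{\rm tr}_\epsilon\le\min\big\{C_T,\ c\sqrt{\log(2T)}\big\}\,R^*_{\kappa\epsilon}.$$
*For $T=1$, the factor $e/(e-1)$ is met by Top-$k$ for some $k$. For KL, one can take $\kappa=3$.*

(ii) *For every $\kappa\ge1$ and every sufficiently large $T$, there are $\epsilon>0$ and a model with*
$$R^{\rm tr}_\epsilon>\tfrac19\sqrt{(\log T)/\kappa}\;R^*_{\kappa\epsilon}.$$

For the original game of [2], the dependence on the horizon disappears.

**Theorem 4.6.** *Let $N_\epsilon$ be the TV ball and let $\kappa=e/(e-1)$. Suppose every context has a token of probability at most $\kappa\epsilon$. Then, for every $T$,*
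$$R^{\rm tr}_\epsilon\le R^*_{\kappa\epsilon}.$$

The hypothesis follows from Assumption 4.2 of [2] at each context. For $T=1$, the strategy in our proof is the first-order rule of their Corollary 4.5, run with parameter $\kappa\epsilon$. That rule thus has a non-asymptotic guarantee.

### 4.3 Generalization to all data-processing divergences

**Assumption 4.7.** If $p\in N(\hat p)$ and $K$ is a stochastic matrix with $\hat pK=\hat p$, then $pK\in N(\hat p)$.

This holds for the balls of every divergence that satisfies the data processing inequality. It requires neither convexity nor smoothness.

**Theorem 4.8.** *Let $T=1$ and suppose Assumption 4.7 holds.*

(i) *Some mixture $q$ of Top-$1$, …, Top-$d$ satisfies $L(q)\le4L^*$.*

(ii) *Some Top-$k$ has loss at most $4\big(1+\log(1/\hat p_1)\big)L^*$.*

(iii) *For TV, and for every $\varphi$ satisfying Assumption 4.4, there are radii and models with arbitrarily small $\hat p_1$ such that $L^{\rm tr}_\epsilon>\log(1/\hat p_1)\,L^*_\epsilon$.*

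In (i), Nature knows the law of the cutoff but not its realization. Part (iii) shows that a first-order expansion does not control the value of the game, even for TV.

## 5 Conclusion

Across broad classes of adversaries, truncation is within a constant of minimax at one step and within a logarithmic factor over a whole text. The factor is known exactly for pooled errors, and up to a constant for smooth divergences with budget slack. For one-step cross-entropy, a random cutoff removes every assumption on the divergence except data processing.

Our cutoffs depend on the context and on the error model, so these results do not justify a single fixed $k$ or $p$. We have not determined the best constant in Theorem 4.8(i), or the smallest budget factors in Section 4.2.

## References

1. D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. STOC, 2019.
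2. S. Chen, O. Hagrass and J. M. Klusowski. Decoding Game: On minimax optimality of heuristic text generation strategies. arXiv:2410.03968, 2024.
3. A. Cherny and P. Grigoriev. Dilatation monotone risk measures are law invariant. *Finance and Stochastics*, 2007.
4. A. Fan, M. Lewis and Y. Dauphin. Hierarchical neural story generation. ACL, 2018.
5. M. Finlayson et al. Closing the curious case of neural text degeneration. ICLR, 2024.
6. D. Gareev et al. Local and global decoding in text generation. arXiv:2410.10810, 2024.
7. J. Hewitt, C. Manning and P. Liang. Truncation sampling as language model desmoothing. Findings of EMNLP, 2022.
8. A. Holtzman et al. The curious case of neural text degeneration. ICLR, 2020.
9. H. Husain, K. Ciosek and R. Tomioka. Regularized policies are reward robust. AISTATS, 2021.
10. G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
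11. X. Ji, R. Tutunov, M. Zimmer and H. Bou-Ammar. Decoding as optimisation on the probability simplex. arXiv:2602.18292, 2026.
12. T. Kempton and S. Burrell. Local normalization distortion and the thermodynamic formalism of decoding strategies for large language models. 2025.
13. R. Khanbayov and H. Kurban. Truncation samplers are nested. arXiv:2610.15570, 2026.
14. M. Nadeem, T. He, K. Cho and J. Glass. A systematic characterization of sampling algorithms for open-ended language generation. AACL, 2020.
15. G. Noarov et al. Foundations of Top-$k$ decoding for language models. arXiv:2505.19371, 2025.
16. N. Papagiannis, A. Grama and W. Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.
17. D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.
18. D. Shmoys, É. Tardos and K. Aardal. Approximation algorithms for facility location problems. STOC, 1997.
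19. J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. AAAI Workshop on AI, Ethics, and Society, 2016.

## A Proofs

### A.1 Comparison and rounding

Fix $\hat p$. Call the penalties $(\rho,\rho')$ *comparable* if there is a set $G$ of *safe* tokens with three properties:

- $G$ contains every token that is at least as probable as one of its members.
- $G$ contains the support of every $q$ with $\rho'(q)<\infty$.
- For every $q$, every nonempty $S\subseteq G$ and every $s\in(0,1]$,
$$q(S)\ge s+(1-s)\hat p(S)\quad\Longrightarrow\quad\rho'(q)\ge s\,\rho(\hat p^S).\tag{2}$$

**Lemma A.1.** *Under Assumption 4.1, $(\rho,\rho)$ is comparable. Under Assumption 4.4, there is $\kappa=\kappa(\varphi)\ge2$ such that $(\rho_\epsilon,\rho_{\kappa\epsilon})$ is comparable for all $\hat p$ and $\epsilon>0$. For KL, $\kappa=3$ suffices.*

*Proof.* Let $q,S,s$ satisfy the premise of (2), and let $m=\hat p(S)$. Suppose a vector $\bar u$ equals $b>0$ on $S$ and $b'$ off $S$, and that $\hat p^\top\bar u\ge0$. Then
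$$q^\top\bar u\ge sb.\tag{3}$$
This is clear if $b'\ge b$ or $S=\mathcal V$. Otherwise,
$$q^\top\bar u\ge b'+\big(s+(1-s)m\big)(b-b')=sb+(1-s)\,\hat p^\top\bar u\ge sb.$$

Now take $p\in N(\hat p)$ and let $b=(\hat p^S)^\top u$. We must show that $\rho'(q)\ge sb$, and we may assume $b>0$.

**Case 1: Assumption 4.1.** Take $G=\mathcal V$. Pool $u$ on $S$ and on its complement, and apply (3).

**Case 2: Assumption 4.4.** Let $\psi(y)=y-1-\log y$. Fix $h>0$, and let $I=\{\psi\le h\}$, a compact interval around $1$. There are $0<a\le A$ with $a\psi\le\varphi\le A\psi$ on $I$. By convexity, $\varphi\ge ah$ outside $I$. Put $M=\varphi(0)+\varphi(2)$, and take
$$\kappa\ge\max\{2,\ A/a,\ M/(ah)\}.$$

By Jensen's inequality, the smallest cost of erasing a token of mass $t$ is
$$\omega(t)=t\varphi(0)+(1-t)\,\varphi\Big(\frac1{1-t}\Big).$$
Since $\varphi(1+y)/y$ is nondecreasing for $y>0$, the function $\omega$ is increasing, and $\omega(t)\le Mt$ for $t\le1/2$. The set $G=\{i:\omega(\hat p_i)>\kappa\epsilon\}$ has the first two required properties. If $|G|\ge2$, its smallest token has mass at most $1/2$, and so
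$$\hat p_i>\kappa\epsilon/M\qquad\text{for all }i\in G.\tag{4}$$

Redistribute the mass of $p$ outside $S$ in proportion to $\hat p$. This does not increase the divergence, and it makes $u$ constant off $S$. If $|S|=1$, then (3) finishes the proof.

Let $|S|\ge2$, and write $y_i=p_i/\hat p_i$. For $i\in S$, (4) gives $\varphi(y_i)<M/\kappa\le ah$, so $y_i\in I$. Therefore
$$\sum_{i\in S}\hat p_i\psi(y_i)\le\frac1a\sum_{i\in S}\hat p_i\varphi(y_i)\le\frac\epsilon a.\tag{5}$$

Choose $v\ne0$ supported on $S$, with $\hat p^\top v=0$ and $q^\top v\ge0$. Let $u'=b+tv$ on $S$ and $u'=u$ elsewhere, and put $y'=e^{-u'}$. The mass $\sum_{i\in S}\hat p_iy_i'$ is at most $p(S)$ at $t=0$, by Jensen's inequality, and it tends to infinity with $t$. Choose $t\ge0$ at which it equals $p(S)$. Then $p'_i=\hat p_iy_i'$ defines a probability vector.

The sums $\sum_S\hat p_iu_i$ and $\sum_S\hat p_iy_i$ are unchanged by this replacement, and hence so is $\sum_S\hat p_i\psi(y_i)$. By (4) and (5), $\psi(y_i')<M/(a\kappa)\le h$ on $S$. It follows that
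$$\sum_{i\in S}\hat p_i\varphi(y_i')\le A\sum_{i\in S}\hat p_i\psi(y_i)\le\frac Aa\sum_{i\in S}\hat p_i\varphi(y_i).$$
Thus $p'\in N_{\kappa\epsilon}$. Finally, (3) and $q^\top v\ge0$ give $q^\top u'\ge sb$.

For KL, $\varphi''/\psi''=y$ is increasing. Two applications of the monotone form of l'Hôpital's rule show that $\varphi/\psi$ is increasing. Take $h=\psi(1/5)$. Then $I\subset[1/5,3]$, and we may use $a=(\varphi/\psi)(1/5)>0.59$ and $A=(\varphi/\psi)(3)<1.44$. Also $M/(ah)=2\log2/\varphi(1/5)<3$. ∎

**Lemma A.2.** *Let $(\rho,\rho')$ be comparable, and let $\rho'(q)<\infty$. There are truncations $\pi_s$, $0<s\le1$, supported in $G$, with $\rho(\pi_s)\le\rho'(q)/s$. They can be chosen to satisfy either one of the following.*

(a) *$\int_0^1\pi_s\,ds=q$ and $\int_0^12s\,\chi^2(\pi_s)\,ds=\chi^2(q)$.*

(b) *For a given $z\in[0,\infty]^d$, each $\pi_s$ keeps an initial segment of $G$ in increasing order of $z$, and $\int_0^1\pi_s^\top z\,ds\le q^\top z$.*

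*Proof.* Given an order on $G$, let $S_k$ consist of its first $k$ tokens, and let $m_k=\hat p(S_k)$. In both parts we take $\pi_s=\hat p^{S_{k(s)}}$ for a nondecreasing function $k(s)$.

(a) Order $G$ by decreasing $r_i=q_i/\hat p_i$. Put $\lambda_k=(r_k-r_{k+1})m_k$, with $r_{|G|+1}=0$. Then $q=\sum_k\lambda_k\hat p^{S_k}$ and $\sum_k\lambda_k=1$. Let $k(s)$ be the least $k$ with $\lambda_1+\dots+\lambda_k\ge s$, so that $\int_0^1\pi_s\,ds=q$.

The layers up to $k(s)$ give $S_{k(s)}$ probability one, and the others give it at least $m_{k(s)}$. Hence (2) applies. For $s'\le s$, we have $\sum_i\pi_s(i)\pi_{s'}(i)/\hat p_i=1/m_{k(s)}=1+\chi^2(\pi_s)$. Integrating over $s$ and $s'$ gives the second identity.

(b) Order $G$ by increasing $z$. Let $k(s)$ be the least $k$ with $q(S_k)\ge s+(1-s)m_k$. It exists because $q(G)=1$, and (2) applies.

By stochastic dominance, it suffices to show that $\int_0^1\pi_s(S_j)\,ds\ge q(S_j)$ for every $j$. We always have $\pi_s(S_j)\ge m_j$, which settles the case $q(S_j)\le m_j$. Otherwise write $q(S_j)=s_j+(1-s_j)m_j$ with $s_j\in(0,1]$. Then $\pi_s(S_j)=1$ for $s\le s_j$, and the inequality follows. ∎

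### A.2 Proof of Theorem 4.2

**Upper bound.** Suppose the penalties are comparable at every context. We show that $W(x)\le C_tV(x)$ when $t$ steps remain. This is trivial for $t=0$.

Let $C=C_{t-1}\ge1$ and $z_i=\ell_i(x)+V(xi)\ge0$. By induction, $\ell_i(x)+W(xi)\le Cz_i$. Take any $q$ with $\rho'(q)<\infty$, apply Lemma A.2(b), and average over $s\in[e^{-C},1]$:
$$W(x)\le\frac1{1-e^{-C}}\int_{e^{-C}}^1\Big(C\,\pi_s^\top z+\frac{\rho'(q)}s\Big)ds\le\frac{C}{1-e^{-C}}\big(q^\top z+\rho'(q)\big).$$
Taking the infimum over $q$ completes the induction. For $T=1$ we have $z_i=\log(\hat p_1/\hat p_i)$, so every $\pi_s$ is a Top-$k$ distribution. With Lemma A.1, this proves the bound in Theorem 4.2(i) and the factor $C_T$ in Theorem 4.5(i).

The sequence $C_t$ increases to infinity, and $C_{t+1}-C_t\sim C_te^{-C_t}$. So the increments of $e^{C_t}/C_t$ tend to $1$. Hence $C_T-\log C_T=\log T+o(1)$, which gives the stated expansion.

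**The extremal divergence.** Let $\beta(m)=(3+\log(1/m))^2$, with $1/\beta(0)=0$, and define
$$D(p\|\hat p)=\int_0^\infty\frac{dt}{\beta(\hat p\{i:u_i>t\})}.$$
Differentiation shows that $1/\beta$ is increasing and concave on $[0,1]$, and that $m\beta(m)$ is increasing. In particular, $1/\beta$ is a nonnegative mixture of the functions $m\mapsto\min(m,a)$. So $D$ is a nonnegative mixture of the quantities
$$\int_0^\infty\min\big(\hat p\{u>t\},a\big)\,dt=\min_{t\ge0}\Big\{at+\sum_i\hat p_i(u_i-t)_+\Big\}.$$
The function $(u_i-t)_+$ is convex both in $u_i$ and in $p_i/\hat p_i$. Therefore $D$ does not increase under pooling or under data processing. Also, $D<\infty$ forces $u$ to be finite.

Put $b(m)=\epsilon\beta(m)$. The ball $\{D\le\epsilon\}$ has penalty
$$\rho(q)=\max_{E\ne\emptyset}q(E)\,b(\hat p(E)).\tag{6}$$
The lower bound comes from $u=b(\hat p(E))\mathbb 1_E$. The upper bound comes from $q^\top u\le\int_0^\infty q\{u>t\}\,dt$.

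**The extremal models.** We prove the following by induction on $T\ge1$, which implies part (ii). For each $\eta>0$, there are models $\mathcal M^T_v$, $v\ge0$, such that as $v\to\infty$,
$$L^{\rm tr}\ge v-o(v),\qquad L^*\le(1/C_T+\eta)v+o(v).\tag{7}$$
For bounded $v$, any fixed model will do.

Let $C=C_{T-1}$. Fix a large integer $J$, and put $\theta_j=e^{-Cj/J}$ for $0\le j\le J$. The first token falls into one of $J+2$ classes:

- Class $j\le J$ has mass $\mu_j=\exp(3-\sqrt{v\theta_j/\epsilon})$, so that $b(\mu_j)=v\theta_j$. Its *target* is $v(1-\theta_j)$.
- The last class has the remaining mass, and its target is $v$.

If $T=1$, split a class with target $a$ into $\lceil e^a\rceil$ equal tokens. If $T>1$, make it a single token followed by $\mathcal M^{T-1}_a$, built with tolerance $\eta/2$. To make all vocabularies the same size, subdivide tokens of the last class as needed. The estimates below are unaffected by this.

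The *cost* of a token is its surprisal plus its continuation loss. The logarithms of the class masses are $O(\sqrt v)$. Hence a token with target $a$ costs at least $a-o(v)$ under truncation, and at most $(1/C+\eta/2)a+o(v)$ under unrestricted play. We use the second bound only for classes $j\le J$.

*Every truncation loses $v-o(v)$.* Let $S$ have mass $m$, and put $\theta=b(m)/v$. By (6), the penalty is at least $v\theta$, so we may assume $\theta<1$. Let $\xi=v^{-1/4}$. A class with $\theta_j\ge\theta+\xi$ satisfies
$$\mu_j/m=\exp\big(-\sqrt{v/\epsilon}\,(\sqrt{\theta_j}-\sqrt\theta)\big)\le\exp\big(-\tfrac12\xi\sqrt{v/\epsilon}\big)=o(1).$$
All other tokens cost at least $v(1-\theta)-o(v)$, and all costs are nonnegative. The total loss is thus at least $v-o(v)$, uniformly in $S$.

*A mixture does better.* Give class $j\le J$ weight $w_j$, where $w_0+\dots+w_j=e^{-C}/\theta_j$, and sample proportionally within each class. Then
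$$w_0\theta_0=e^{-C},\qquad w_j\theta_j=e^{-C}(1-e^{-C/J})\le1/J\quad(j\ge1).$$
For a set $E$ of mass $m$,
$$q(E)\,b(m)\le\sum_jw_j\min(1,m/\mu_j)\,b(m).$$
The $j$th term is at most $w_jb(\mu_j)$, since $b(m)$ decreases and $mb(m)$ increases.

Let $j^*$ be the largest index with $\mu_{j^*}\le m$, or $0$ if there is none. The terms with $j\le j^*$ sum to at most $(w_0+\dots+w_{j^*})b(\mu_{j^*})=ve^{-C}$. The term $j^*+1$ is at most $v/J$. Each later term is at most $\mu_{j-1}b(\mu_{j-1})/\mu_j=o(v)$. By (6),
$$\rho(q)\le v(e^{-C}+1/J)+o(v).$$

Moreover, $\sum_jw_j(1-\theta_j)\to1-(1+C)e^{-C}$ as $J\to\infty$, and
$$\frac{1-(1+C)e^{-C}}{C}+e^{-C}=\frac{1-e^{-C}}C=\frac1{C_T}.$$
A sufficiently large $J$ therefore gives (7). ∎

### A.3 Proof of Proposition 4.3

Fix $B\ge2$ and let $n\to\infty$. Use three groups of tokens, with masses $\mu_1=1/(Bn)$, $\mu_2=1/n$ and $\mu_3=1-\mu_1-\mu_2$. They consist of $1$, $\lceil e^n\rceil$ and $\lceil e^{Bn}\rceil$ equal tokens. The surprisals are $z_1=o(n)$, $z_2=n+o(n)$ and $z_3=Bn+o(n)$.

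For any $S$ and any $p$ in the ball,
$$\sum_{i\in S}\hat p_iu_i\le\epsilon+\sum_{i\notin S}\hat p_i\log(p_i/\hat p_i)\le\epsilon+1.$$
Keeping the first two groups therefore shows that $L^*\le(2+\epsilon+o(1))n$.

Temperature $\tau$ gives the groups weights $Q_j\propto\mu_je^{-(1/\tau-1)z_j}$. Write $z_2=(1-\lambda)z_1+\lambda z_3$, so that $\lambda\to1/B$. Uniformly in $\tau$,
$$Q_2\le\frac{Q_2}{Q_1^{1-\lambda}Q_3^\lambda}=\frac{\mu_2}{\mu_1^{1-\lambda}\mu_3^\lambda}\longrightarrow0 .$$
Greedy search has $Q_2=0$. Nature can set $u_1=\epsilon Bn$ and all other log-errors to zero. The loss is then at least
$$Q_1\epsilon Bn+Q_3z_3\ge(1-o(1))\min(1,\epsilon)\,Bn.$$
Since $B$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 4.5

**Upper bound.** The factor $C_T$ was proved in A.2. We keep the notation of Lemma A.1, with $\rho=\rho_\epsilon$ and $\rho'=\rho_{\kappa\epsilon}$. Constants $c$ depend only on $\varphi$. Suppose $\rho'(q)<\infty$ and $q$ is not a point mass, so that (4) holds. We first prove
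$$\rho(\hat p^S)\le c\Big(\epsilon+\sqrt{\epsilon\chi^2(\hat p^S)}\Big)\qquad(\emptyset\ne S\subseteq G),\tag{8}$$
$$\epsilon+\sqrt{\epsilon\chi^2(q)}\le c\,\rho'(q).\tag{9}$$

For (8), take $p\in N_\epsilon$, and let $m=\hat p(S)$ and $x=m-p(S)$. The derivation of (5) uses only (4), so it applies to $S$. It gives
$$m\,(\hat p^S)^\top u=\sum_{i\in S}\hat p_i\psi(y_i)+x\le\epsilon/a+x .$$
If $x>0$, Jensen's inequality gives $m\varphi(1-x/m)\le\epsilon$ and $(1-m)\varphi(1+x/(1-m))\le\epsilon$. Since $\varphi(1+y)\ge c^{-1}\min(y^2,|y|)$, we obtain $x\le c(\epsilon+\sqrt{\epsilon m(1-m)})$.

Write $\chi^2=\chi^2(\hat p^S)=(1-m)/m$. We have shown that $\rho(\hat p^S)\le c(\epsilon+\epsilon\chi^2+\sqrt{\epsilon\chi^2})$. By (4), $\epsilon\chi^2\le M/\kappa$, so the middle term can be absorbed into the last. This proves (8).

For (9), choose $A'$ with $\varphi(1+y)\le A'y^2$ for $|y|\le1$. Then $M\le2A'$, so $\hat p_i>\epsilon/A'$ on $G$. Let $S$ be the support of $q$, and take distinct $i,j\in S$ with $\hat p_i\le\hat p_j$. Move mass $\eta\hat p_i$ from $i$ to $j$, where $\eta^2=\epsilon/(2A'\hat p_i)<1$. This costs at most $\epsilon$ and preserves the mass of $S$. By (2) with $s=1$,
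$$\rho'(q)\ge\rho(\hat p^S)\ge\hat p_i\psi(1-\eta)\ge\hat p_i\eta^2/2=\epsilon/(4A').$$
This proves (9) when $\chi^2(q)\le\epsilon/A'$.

Otherwise let $t^2=\epsilon/(A'\chi^2(q))<1$ with $t>0$, and take $p=\hat p-t(q-\hat p)$. Off $G$ we have $y_i-1=t$. On $G$ we have $(y_i-1)^2\le t^2\chi^2(q)/\hat p_i<1$. Hence $p$ is a probability vector of cost at most $A't^2\chi^2(q)=\epsilon$. It satisfies
$$q^\top u\ge\sum_iq_i(1-y_i)=t\chi^2(q)=\sqrt{\epsilon\chi^2(q)/A'},$$
which completes the proof of (9).

Now take the truncations of Lemma A.2(a), and let $\delta=1/(T+1)$. By Cauchy–Schwarz,
$$\int_\delta^1\sqrt{\chi^2(\pi_s)}\,ds\le\sqrt{\tfrac12\chi^2(q)\log(1/\delta)}.$$
Together with (8) and (9), this gives
$$\int_\delta^1\rho(\pi_s)\,ds\le\Lambda\rho'(q),\qquad\Lambda=c\sqrt{\log(2T)}\ge1.$$
The same bound holds for a point mass, since then $\pi_s=q$.

Average over $s\in[\delta,1]$ in (1), as in A.2. By induction, $W\le\Lambda(1-\delta)^{-t}V$ when $t$ steps remain. Since $(1-\delta)^{-T}\le e$, part (i) follows.

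**An auxiliary game.** Consider a finite tree whose leaves all have the same depth and carry costs $g\in(0,1]$. Set $\mathsf V=\mathsf W=g$ at the leaves. At an internal node, set
$$\mathsf V=\min_q\Big\{\sum_iq_i\mathsf V_i+\|q\|_2\Big\},\qquad\mathsf W=\inf_S\Big\{\frac1{|S|}\sum_{i\in S}\mathsf W_i+|S|^{-1/2}\Big\}.$$
Here $q$ is a distribution on the children. The finite set $S$ may also contain any number of dummy children, each with $\mathsf W_i=1$.

Fix $C\ge2$, and let $\alpha_t=\max\{1/C,\,1-te^{-8C^2}\}$. We claim that for every $v\in(0,1]$, some tree of depth $t$ has $\mathsf W\ge v$ and $\mathsf V\le\alpha_tv$. For $t=0$, take a leaf of cost $v$.

For the inductive step, put $n_0=\lceil v^{-2}\rceil$ and $n=\lfloor n_0e^{16C^2}\rfloor$. For each $i=n_0,\dots,n$, attach to the root the depth-$t$ tree with parameter $v-1/(2\sqrt i)\in[v/2,v]$. Any $k$ children, real or dummy, have total $\mathsf W$-value at least
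$$kv-\sum_{i\le k}\frac1{2\sqrt i}\ge kv-\sqrt k.$$
Hence $\mathsf W\ge v$.

Next take $q_i=i^{-1/2}/Z$, where $Z\le2\sqrt n$ is the normalizer. Let $H=\sum_{i=n_0}^n1/i\ge16C^2$. Then $\alpha_tH/2\ge2\sqrt H$ and $\sqrt n\le\sqrt2\,e^{8C^2}/v$, so
$$\mathsf V\le\alpha_t\Big(v-\frac H{2Z}\Big)+\frac{\sqrt H}Z\le\alpha_tv-\frac{\sqrt H}Z\le\big(\alpha_t-e^{-8C^2}\big)v\le\alpha_{t+1}v .$$
This proves the claim. For large $T$, take $C=\sqrt{\log(T-1)/8}\ge2$ and $v=1$. We obtain a tree of depth $T-1$ with $\mathsf W\ge1$ and $\mathsf V\le1/C$. Its smallest leaf cost satisfies $g_{\min}\le\mathsf V\le1/2$.

**Embedding.** Take $d\ge3$ larger than every degree of the tree. Identify its leaves with elements of $\mathcal V^{T-1}$, and put $g=1$ on all other elements. Let the model be uniform for $T-1$ steps. At the last step, let
$$\hat p_1(x)=\tfrac12e^{-\gamma g(x)},\qquad\gamma=\sqrt{2\epsilon d/\varphi''(1)},$$
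and let the other tokens be equally likely.

Let $\epsilon\to0$ with $d$ fixed. All token probabilities stay bounded away from zero. For each fixed $q$, Taylor expansion and Cauchy–Schwarz give
$$\rho_\epsilon(q)=\sqrt{2\epsilon\chi^2(q)/\varphi''(1)}+o(\sqrt\epsilon).$$
At the uniform contexts, $\rho_\epsilon(q)/\gamma$ thus tends to $\sqrt{\|q\|_2^2-1/d}$, which lies in $[\|q\|_2-d^{-1/2},\,\|q\|_2]$. For greedy search at the last step, the limit is $d^{-1/2}$. At radius $\kappa\epsilon$, these limits are multiplied by $\sqrt\kappa$.

There are finitely many truncation strategies, and leaving the tree costs at least as much as choosing a dummy. The benchmark can play the optimal strategy of the tree and then act greedily. Therefore
$$\liminf_{\epsilon\to0}\frac{R^{\rm tr}_\epsilon}\gamma\ge\mathsf W-g_{\min}-\frac T{\sqrt d}\ge\frac12-\frac T{\sqrt d},\qquad\limsup_{\epsilon\to0}\frac{R^*_{\kappa\epsilon}}\gamma\le\sqrt\kappa\Big(\frac1C+\frac1{\sqrt d}\Big).$$
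For large $d$ and small $\epsilon$, the ratio exceeds $C/(3\sqrt\kappa)$. For large $T$, this is at least $\frac19\sqrt{(\log T)/\kappa}$. ∎

### A.5 Proof of Theorem 4.6

Let $\epsilon'=\kappa\epsilon$ and $G=\{i:\hat p_i>\epsilon'\}$. If $\rho_{\epsilon'}(q)<\infty$, then $q$ is supported in $G$. Nature can move mass $\epsilon'$ from any token of $G$ to a token outside $G$, so
$$\rho_{\epsilon'}(q)\ge\epsilon'\max_i q_i/\hat p_i .$$

Conversely, let $p\in N_\epsilon$ and $\delta_i=(\hat p_i-p_i)_+$. Then $\sum_i\delta_i\le\epsilon$, and $\delta_i/\hat p_i<1/\kappa$ on $G$. By convexity, $-\log(1-y)\le\kappa y$ on $[0,1/\kappa]$. Hence
$$\rho_\epsilon(\hat p^S)\le\epsilon'/\hat p(S)\qquad(\emptyset\ne S\subseteq G).$$

We prove $W\le V$ by induction on the number of remaining steps. We may assume $V(x)<\infty$. Let $z_i=\ell_i(x)+V(xi)$, and define $\nu$ by
$$\sum_{i\in G}\hat p_i(\nu-z_i)_+=\epsilon'.$$
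For $S=\{i\in G:z_i\le\nu\}$, we get $W(x)\le(\hat p^S)^\top z+\epsilon'/\hat p(S)=\nu$. For every $q$ supported in $G$,
$$\nu-q^\top z\le\sum_iq_i(\nu-z_i)_+\le\epsilon'\max_iq_i/\hat p_i\le\rho_{\epsilon'}(q).$$
Thus $\nu\le V(x)$. ∎

### A.6 Proof of Theorem 4.8

Here $L(q)=\sup_p\sum_iq_i\log(1/p_i)$, and every summand is nonnegative. Write $m_k=\sum_{i\le k}\hat p_i$.

**Part (i).** Let $F$ be the minimum of $L$ over mixtures of Top-$k$ distributions. It is attained because $L$ is lower semicontinuous. Fix $0<w<F$. We construct a random element of $N(\hat p)$ under which every token has expected surprisal at least $w/4$. This gives $L^*\ge w/4$, and hence $F\le4L^*$.

*Step 1: one attack on all cutoffs.* For each mixture $q$, there are $p\in N(\hat p)$ and $B<\infty$ with $\sum_jq_j\min\{\log(1/p_j),B\}>w$. This condition is open in $q$, so finitely many pairs $(p,B)$ serve all mixtures. The minimax theorem for matrix games then gives a random pair such that $z_j=\mathbb E\min\{\log(1/p_j),B\}$ satisfies
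$$\sum_{j\le k}\hat p_jz_j\ge wm_k\qquad\text{for all }k.$$

*Step 2: a fractional assignment.* Call $j$ *heavy* if $z_j\ge w/2$. The heavy tokens contribute at least $wm_k/2$ to the sum above. Give each heavy $j$ a supply $\hat p_jz_j$, and each token $i$ a demand $\hat p_iw/2$. Serving the demands in the order $i=1,2,\dots$, we can meet demand $i$ from heavy suppliers $j\le i$. Write the flow from $j$ to $i$ as $\hat p_iz_jx_{ij}$. Then
$$\sum_jx_{ij}z_j=w/2,\qquad\sum_jx_{ij}\le1,\qquad\sum_i\hat p_ix_{ij}\le\hat p_j .$$

*Step 3: rounding.* Call a partial map $\sigma:\mathcal V\to\mathcal V$ a *packing* if $\sum_{i:\sigma(i)=j}\hat p_i\le\hat p_j$ for all $j$. Following [17], we construct a random packing with $\Pr(\sigma(i)=j)=x_{ij}/2$.

For each $j$, lay the weights $x_{ij}$ end to end in increasing order of $i$, and cut them into slots of length one, the last of which may be shorter. This is a fractional bipartite matching between tokens and slots. It is therefore the mean of a random matching on its support.

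The token matched to the first slot of $j$ has mass at most $\hat p_j$, because $i\ge j$. The token matched to any later slot has mass at most the average token mass in the preceding slot. So the later slots together hold mass at most $\sum_i\hat p_ix_{ij}\le\hat p_j$. Toss a fair coin, and keep either all the first slots or all the later slots. This gives the required packing.

*Step 4: moving the attack.* Given a packing, place mass $\hat p_i$ on each pair $(\sigma(i),i)$. Complete this to a coupling of $\hat p$ with itself, and let $K$ be its transition matrix. Then $\hat pK=\hat p$, so $p'=pK\in N(\hat p)$. For $i$ in the domain of $\sigma$,
$$p_i'=p_{\sigma(i)}\,\hat p_i/\hat p_{\sigma(i)}\le p_{\sigma(i)}.$$
Drawing $\sigma$ independently of $p$, we obtain $\mathbb E\log(1/p_i')\ge\frac12\sum_jx_{ij}z_j=w/4$ for every $i$.

**Part (ii).** For the mixture $q$ from (i), the ratios $r_i=q_i/\hat p_i$ are nonincreasing. Hence $q\ge r_km_k\,\hat p^{\{1,\dots,k\}}$ entrywise, and so $L(q)\ge r_km_k\,L(\hat p^{\{1,\dots,k\}})$. Moreover,
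$$1=\sum_kr_k\hat p_k\le\max_k(r_km_k)\sum_k\frac{\hat p_k}{m_k}\le\max_k(r_km_k)\Big(1+\log\frac1{\hat p_1}\Big).$$
The maximizing $k$ satisfies the claimed bound.

**Part (iii).** Use the erasure cost $\omega$ from Lemma A.1. For TV, which has $\varphi(y)=|y-1|/2$, it is $\omega(t)=t$. Fix $0<\theta<1/3$, and put $\epsilon=\omega(\theta)$ and $n=\lceil1/\theta\rceil-1$.

For a token of mass $t>\theta$, the smallest true probability available to Nature is the unique $y\in(0,t)$ with
$$t\varphi(y/t)+(1-t)\varphi\big((1-y)/(1-t)\big)=\epsilon.$$
It is continuous in $t$ and tends to $0$ as $t\downarrow\theta$. For large $\Gamma$, we can therefore choose masses $\hat p_j=\theta+o(1)$, $1\le j\le n$, all above $\theta$, such that the largest possible log-error on token $j$ is $j\Gamma$. One further token takes the remaining mass. That mass lies in $(0,\theta)$, so Nature can erase this token.

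A truncation that keeps the last token has infinite loss. Any other truncation, with largest index $j$, gives token $j$ probability at least $(1-o(1))/j$. Hence $L^{\rm tr}_\epsilon\ge(1-o(1))\Gamma$.

On the other hand, $\omega(2\theta)>\epsilon$. By Jensen's inequality and continuity, there is a constant $B$, independent of $\Gamma$, such that no feasible $p$ has log-error above $B$ on two of the first $n$ tokens. Take $q_j=1/(jH_n)$, where $H_n=\sum_{j\le n}1/j$. Then
$$L(q)\le\log(1/\theta)+B+\Gamma/H_n .$$
As $\Gamma\to\infty$, the lower limit of $L^{\rm tr}_\epsilon/L^*_\epsilon$ is at least $H_n$, and
$$H_n>\log(n+1)\ge\log(1/\theta)>\log\big(1/\max_i\hat p_i\big).$$
Since $\theta$ can be arbitrarily small, the proof is complete. ∎
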